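# A Short Proof of Propagation of Chaos for Interacting Sequential Monte Carlo Samplers with Bounded Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jasra, Doucet, Stephens and Holmes proved a propagation of chaos theorem for a scheme in which $m$ sequential Monte Carlo samplers, each with $N$ particles, run in parallel and are then merged. We give a short, self-contained proof under the same assumptions: the potentials are bounded and strictly positive, the model has product form until the merger, and multinomial resampling occurs at every step. The proof is one induction, based on a union bound and the binomial series. It recovers the original inequality with its explicit constants. For a fixed model and time horizon it also improves the total variation bound for $q$ particles to order $q^2/N$. For $2\leqslant q\leqslant\sqrt N$ this order is optimal whenever the target is an atomless measure on a standard Borel space.

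**AMS Subject Classification:** Primary 65C35; Secondary 60K35, 65C05

**Key words:** Sequential Monte Carlo, Feynman-Kac formulae, Propagation of chaos, Minorization, Rejection sampling

## 1 Introduction

Resampling makes the particles of a sequential Monte Carlo (SMC) algorithm dependent. A propagation of chaos estimate measures how far $q$ of the $N$ particles are from being independent draws from the target. Jasra et al. (2008, Theorem 3.4) obtained such an estimate for interacting SMC samplers, in which $m$ populations evolve separately and are later combined. Their argument bounds the bias and the mean square error of tensor powers of the empirical measure by a pair of coupled recursions. A square root is lost at each time step, so that at horizon $t$ their bound is no smaller than $N^{-1/2^{t+1}}$. They ask whether a faster rate holds.

For a single population there is a substantial literature, going back to Del Moral & Miclo (2001) and Del Moral (2004, Chapter 8), and the rate $1/N$ for fixed $q$ is well known. Del Moral et al. (2007) derive sharp estimates from a fluctuation analysis of particle random fields. Del Moral et al. (2009) obtain full expansions from the combinatorics of coalescent forests, for potentials bounded away from zero and infinity. Karjalainen et al. (2023) treat large blocks under a strong mixing condition.

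Two works are closest to the present one. Chan et al. (2014) prove multiplicative upper and lower bounds for non-negative test functions, using semigroup perturbation and, for blocks, an auxiliary coalescent model. Their hypotheses keep the potentials away from zero. Huggins & Roy (2019), building on Andrieu et al. (2018), need only an upper bound on the potentials. They minorize the law of a single particle by introducing a conditional particle filter and estimating its normalizing constant.

We take the idea of a minorization from these works, but impose it *on all block sizes at once*. The resulting inequality passes directly through each step of the algorithm. The usual obstacle is the random denominator in the selection step. Expanding its reciprocal about the supremum of the potential, rather than about its mean, gives a series of non-negative terms, and the induction hypothesis applies to each of them. Thus the proof needs no moment estimate, semigroup decomposition, coalescence expansion or auxiliary particle system. It uses no result from the particle literature, and the merger needs no separate argument. For bounded, strictly positive potentials it gives the order $q^2/N$ at a fixed horizon, which answers the question above.

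The other ingredients are classical. The comparison of sampling with and without replacement goes back at least to Freedman (1977). Bounding a total variation distance by the chance that a label is used twice is the idea behind the interaction graphs of Graham & Méléard (1997). Our series is the analytic form of resampling by rejection, for which see Murray et al. (2016). We are not aware of an earlier use of it to propagate a minorization.

Section 2 specifies the model, Section 3 states the results and Section 4 discusses their scope. Appendix A contains complete proofs.

### 1.1 Notation

We write $\mathcal P(E)$ for the probability measures and $\mathcal B_b(E)$ for the bounded measurable functions on a measurable space $E$. We put $\mu(f)=\int f\,d\mu$, $\|f\|=\sup|f|$ and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. The $k$-fold tensor power of a measure $\mu$ is $\mu^{\otimes k}$, and that of a function or kernel $f$ is $f^{(k)}$. A random probability measure is a Markov kernel from the underlying probability space to $E$.

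Suppose that $E$ is a product of $s$ factors and that $\xi^j=(\xi^j_1,\dots,\xi^j_s)\in E$ for $1\leqslant j\leqslant N$. The product of the marginal empirical measures is
$$
r^s(\xi)=\bigotimes_{i=1}^s\Big(\frac1N\sum_{j=1}^N\delta_{\xi_i^j}\Big).
$$
Any space may be regarded as a product with one factor, and then $r^1(\xi)$ is the ordinary empirical measure.

## 2 The Particle Model

### 2.1 Feynman-Kac Formulae

Fix integers $m,N\geqslant1$ and $0<n^*<t$. We are given measurable spaces $E_0,\dots,E_t$, a measure $\eta_0\in\mathcal P(E_0)$, Markov kernels $M_n$ from $E_{n-1}$ to $E_n$, and measurable potentials $W_n$ on $E_n$. We set $E_{t+1}=E_t$ and let $M_{t+1}$ be the identity kernel. The assumptions throughout are as follows.

**(A1)** For $0\leqslant n\leqslant t$, the function $W_n$ is bounded and strictly positive.

**(A2)** For $n\leqslant n^*$, the space $E_n$ is a product of $m$ factors. The measure $\eta_0$, the kernels $M_1,\dots,M_{n^*}$ and the potentials $W_0,\dots,W_{n^*-1}$ are tensor products over these factors.

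Both hold for the sampler of Jasra et al. (2008); see their Sections 1.1 and 3.2. We allow $\inf W_n=0$. Define
$$
\Psi_n(\mu)(dx)=\frac{W_n(x)\mu(dx)}{\mu(W_n)},\qquad 
\widehat\eta_n=\Psi_n(\eta_n),\qquad \eta_{n+1}=\widehat\eta_nM_{n+1},\qquad g_n=\frac{\|W_n\|}{\eta_n(W_n)}\geqslant1 .
$$
The target is $\widehat\eta_t=\eta_{t+1}$.

### 2.2 Particle Approximation

Let $m_n$ be the number of populations at time $n$, so that $m_n=m$ for $n\leqslant n^*$ and $m_n=1$ for $n>n^*$. Start from $\mu_0=\eta_0$. Given the past, the particles $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ are drawn independently from $\mu_n$, and for $n\leqslant t$ we set
$$
\eta_n^N=r^{m_n}(\xi_n),\qquad \mu_{n+1}=\Psi_n(\eta^N_n)M_{n+1}. \tag{2.1}
$$
This is the system of Section 3.3 of Jasra et al. (2008). By (A2), each $\mu_n$ is a product of $m_n$ probability measures.

For $1\leqslant q\leqslant N$, let $\widehat{\mathbb P}^{(N,q)}_t$ be the law of $(\xi_{t+1}^1,\dots,\xi_{t+1}^q)$, that is, of $q$ particles after the selection at time $t$. By conditional independence,
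$$
\widehat{\mathbb P}^{(N,q)}_t(F)=\mathbb E\big[\mu_{t+1}^{\otimes q}(F)\big],\qquad F\in\mathcal B_b(E_t^q). \tag{2.2}
$$

## 3 Theoretical Analysis

### 3.1 One-Step Inequalities

Let $\mu$ be a random probability measure on $E$, let $\eta\in\mathcal P(E)$ and let $c\geqslant0$. We write $\mu\succeq_c\eta$ if
$$
\mathbb E\big[\mu^{\otimes k}(F)\big]\geqslant\big(1-c\,k(k+1)\big)\,\eta^{\otimes k}(F)
\quad\text{for all }k\geqslant1\text{ and all non-negative }F\in\mathcal B_b(E^k). \tag{3.1}
$$
The factor on the right is allowed to be negative.

**Lemma 3.1.** *Suppose that $\mu\succeq_c\eta$.*

(a) *(Sampling.) Let $\mu$ be almost surely a product over $s$ given factors of $E$. If, given $\mu$, the points $\xi^1,\dots,\xi^N$ are independent with law $\mu$, then $r^s(\xi)\succeq_{c+s/(2N)}\eta$.*

(b) *(Selection.) Let $W\in\mathcal B_b(E)$ be strictly positive, and put $\Psi(\nu)(dx)=W(x)\nu(dx)/\nu(W)$ and $g=\|W\|/\eta(W)$. Then $\Psi(\mu)\succeq_{g^2c}\Psi(\eta)$.*

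(c) *(Mutation.) For any Markov kernel $M$, we have $\mu M\succeq_c\eta M$.*

*Remark.* The choice of $k(k+1)$ has a simple explanation. Propose points from $\eta$ and accept each with probability $W/\|W\|$. The number $K$ of proposals needed for $k$ acceptances satisfies $\mathbb E[K(K+1)]=g^2k(k+1)$, so selection preserves the form of (3.1).

### 3.2 Propagation of Chaos

**Theorem 3.2.** *Assume (A1) and (A2), let $1\leqslant q\leqslant N$, and put*
$$
\varepsilon=\frac{q(q+1)}{2N}\sum_{n=0}^t m_n\prod_{l=n}^t g_l^2 .
$$
*Then $\widehat{\mathbb P}^{(N,q)}_t(A)\geqslant(1-\varepsilon)\,\widehat\eta_t^{\otimes q}(A)$ for every measurable set $A$, and*
$$
\big\|\widehat{\mathbb P}^{(N,q)}_t-\widehat\eta_t^{\otimes q}\big\|_{TV}\leqslant\varepsilon .
$$

### 3.3 The Original Bound

We now recall the constants of Jasra et al. (2008), suppressing their dependence on $m$ and $N$. Let $Q_n(x,dy)=W_{n-1}(x)M_n(x,dy)$. For any $q\geqslant1$ and $f\in\mathcal B_b(E_0^q)$, put
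$$
D_0^{(1)}(q,f)=\frac{2mq^2\|f\|}{N},\qquad D_0^{(2)}(q,f)=\frac{12mq^2\|f\|^2}{N}.
$$
For $1\leqslant n\leqslant t$ and $f\in\mathcal B_b(E_n^q)$, put
$$
\begin{aligned}
D_n^{(1)}(q,f)&=a_n+\frac{D^{(1)}_{n-1}\big(q,Q_n^{(q)}f\big)+\|f\|\,D^{(2)}_{n-1}\big(q,W_{n-1}^{(q)}\big)^{1/2}}{\eta_{n-1}(W_{n-1})^q},\\
D_n^{(2)}(q,f)&=D_n^{(1)}(2q,f\otimes f)+2\|f\|\,D_n^{(1)}(q,f),
\end{aligned}
$$
where $a_n=2mq^2\|f\|/N$ for $n\leqslant n^*$ and $a_n=2q^2/N$ for $n>n^*$. Finally, write
$$
d_n(q)=\frac{D_n^{(2)}\big(q,W_n^{(q)}\big)^{1/2}}{\eta_n(W_n)^q}.
$$

**Corollary 3.3** (Theorem 3.4 of Jasra et al. (2008)). *Assume (A1) and (A2). For $1\leqslant q\leqslant N$,*
$$
\big\|\widehat{\mathbb P}^{(N,q)}_t-\widehat\eta_t^{\otimes q}\big\|_{TV}\leqslant\frac{(q-1)^2}{N}+\frac{2q^2}{N}+\frac{D_t^{(1)}\big(q,W_t^{(q)}\big)}{\eta_t(W_t)^q}+d_t(q). \tag{3.2}
$$
*In fact the left side is at most $\min\{d_t(q),\,d_t(q)^{2^{t+1}}\}$.*

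*Remark.* In the original, the argument $f$ of $D^{(1)}$ and $D^{(2)}$ is written $\|f\|$, and at time $n^*+1$ the operator is printed as $Q_{n^*}$. Neither point affects our proof, which discards the term containing $Q_n$ and then uses $f$ only through its norm.

The original also comments on relaxing the upper bound on the potentials. However, (A.3) below shows that the right side of (3.2) is infinite as soon as one $\|W_n\|$ is infinite. Nothing in (3.2) is therefore lost by assuming boundedness.

### 3.4 Optimality of the Rate

**Proposition 3.4.** *Assume (A1) and (A2). If $E_t$ is a standard Borel space and $\widehat\eta_t$ has no atoms, then for $1\leqslant q\leqslant N$,*
$$
\big\|\widehat{\mathbb P}^{(N,q)}_t-\widehat\eta_t^{\otimes q}\big\|_{TV}\geqslant1-e^{-q(q-1)/(2N)}.
$$

*Remark.* For $2\leqslant q\leqslant\sqrt N$ the right side is at least $q^2/(8N)$. For a fixed model and horizon satisfying these hypotheses, the distance thus tends to zero as $N\to\infty$ if and only if $q=o(\sqrt N)$.

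## 4 Discussion

The constant in Theorem 3.2 involves only the numbers $m_n$ and $g_n$, and in general it grows exponentially with $t$. The kernels play no part in the estimate, so the argument cannot exploit mixing. Better dependence on time is available for a single population under additional assumptions; see Chan et al. (2014) and Karjalainen et al. (2023).

Like the theorem it reproves, our result concerns multinomial resampling at every step. We make no claim about systematic or adaptively triggered resampling, or about unbounded potentials.

Assumption (A2) is used only to ensure that $\mu_n$ is a product of $m_n$ factors. Theorem 3.2 therefore also holds when populations are merged in stages, as Jasra et al. (2008) suggest, provided that each $\mu_n$ factorizes over the $m_n$ populations present at time $n$.

## A Proofs

**Proof of Lemma 3.1.** Fix $k\geqslant1$ and a bounded measurable function $F\geqslant0$ of $k$ variables.

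(a) Let $I_{i,l}$, for $1\leqslant i\leqslant s$ and $1\leqslant l\leqslant k$, be independent uniform labels in $\{1,\dots,N\}$, independent of $(\mu,\xi)$. Given $\xi$, the points
$$
Y^l=\big(\xi_1^{I_{1,l}},\dots,\xi_s^{I_{s,l}}\big),\qquad 1\leqslant l\leqslant k,
$$
are independent with law $r^s(\xi)$. Let $B$ be the event that, for each $i$, the labels $I_{i,1},\dots,I_{i,k}$ are distinct. A union bound gives $\mathbb P(B)\geqslant1-sk(k-1)/(2N)$.

Since $\mu$ is a product, all $sN$ coordinates $\xi_i^j$ are independent given $\mu$. On $B$ no coordinate is used twice, so there the law of $(Y^1,\dots,Y^k)$, given $\mu$ and the labels, is $\mu^{\otimes k}$. As $F\geqslant0$, we obtain
$$
\mathbb E\big[r^s(\xi)^{\otimes k}(F)\big]\geqslant\mathbb P(B)\,\mathbb E\big[\mu^{\otimes k}(F)\big]\geqslant\big(\mathbb P(B)-c\,k(k+1)\big)\,\eta^{\otimes k}(F),
$$
and (a) follows. This includes the case $k>N$, in which $B$ is empty.

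(b) Put $G=W/\|W\|$, which takes values in $(0,1]$, and $p=\eta(G)=1/g$. Recall the binomial series
$$
x^{-k}=\sum_{j\geqslant0}\binom{k+j-1}{j}(1-x)^j,\qquad 0<x\leqslant1. \tag{A.1}
$$
Taking $x=\mu(G)$ gives
$$
\Psi(\mu)^{\otimes k}(F)=\frac{\mu^{\otimes k}(G^{(k)}F)}{\mu(G)^k}
=\sum_{j\geqslant0}\binom{k+j-1}{j}\,\mu^{\otimes(k+j)}\Big((G^{(k)}F)\otimes(1-G)^{(j)}\Big).
$$
Every integrand is non-negative. We may therefore take expectations term by term and apply (3.1) with block size $k+j$:
$$
\mathbb E\big[\Psi(\mu)^{\otimes k}(F)\big]\geqslant\eta^{\otimes k}(G^{(k)}F)\sum_{j\geqslant0}\binom{k+j-1}{j}(1-p)^j\big(1-c(k+j)(k+j+1)\big).
$$
Now
$$
\binom{k+j-1}{j}(k+j)(k+j+1)=k(k+1)\binom{k+j+1}{j},
$$
so (A.1), with exponents $k$ and $k+2$, shows that the sum equals $p^{-k}\big(1-c\,k(k+1)p^{-2}\big)$. Since $p^{-k}\eta^{\otimes k}(G^{(k)}F)=\Psi(\eta)^{\otimes k}(F)$ and $p^{-2}=g^2$, this proves (b).

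(c) Apply (3.1) to the non-negative function $M^{(k)}F$. □

**Proof of Theorem 3.2.** We have $\mu_0\succeq_0\eta_0$. If $\mu_n\succeq_{c_n}\eta_n$, then parts (a), (b) and (c) of Lemma 3.1, applied in turn to (2.1), give
$$
\mu_{n+1}\succeq_{c_{n+1}}\eta_{n+1},\qquad c_{n+1}=g_n^2\Big(c_n+\frac{m_n}{2N}\Big).
$$
With $c_0=0$ this recursion yields $q(q+1)c_{t+1}=\varepsilon$. The minorization now follows from (2.2) and (3.1) with $k=q$. It implies that $\widehat\eta_t^{\otimes q}(A)-\widehat{\mathbb P}^{(N,q)}_t(A)\leqslant\varepsilon$ for every $A$. Applying this to $A$ and to its complement gives the total variation bound. □

**Proof of Corollary 3.3.** It remains only to compare constants. All terms in the recursions are non-negative, so for $n\geqslant1$,
$$
D_n^{(2)}(q,f)\geqslant D_n^{(1)}(2q,f\otimes f)\geqslant\|f\|^2d_{n-1}(2q).
$$
Taking $f=W_n^{(q)}$, and using the initial value of $D^{(2)}$, we find that
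$$
d_0(q)^2=\frac{12mq^2}{N}\,g_0^{2q},\qquad d_n(q)^2\geqslant g_n^{2q}\,d_{n-1}(2q). \tag{A.2}
$$
Since $g_n\geqslant1$, it follows that $d_n(q)^{2^{n+1}}\geqslant g_n^2\,d_{n-1}(2q)^{2^n}$. Iterating down to time $0$ gives
$$
d_t(q)^{2^{t+1}}\geqslant\frac{4^t\,m\,q^2}{N}\prod_{l=0}^tg_l^2\geqslant\varepsilon, \tag{A.3}
$$
where the last step uses $4^t\geqslant t+1$, $m\geqslant m_n$ and $q^2\geqslant q(q+1)/2$.

By Theorem 3.2 the total variation distance is at most $d_t(q)^{2^{t+1}}$. It is also at most $1$, and hence at most $d_t(q)$. The other three terms in (3.2) are non-negative. □

**Proof of Proposition 3.4.** Let $A\subseteq E_t^q$ be the set of tuples with two equal entries. The hypotheses imply that $A$ is measurable and that $\widehat\eta_t^{\otimes q}(A)=0$.

As $t>n^*$, we have $\mu_{t+1}=\sum_{j=1}^Nw_j\delta_{\xi_t^j}$ for random weights $w_j\geqslant0$ with sum $1$. Given the weights, $q$ independent draws use distinct labels with probability $q!\,e_q(w)$, where $e_q$ is the elementary symmetric polynomial of degree $q$. Maclaurin's inequality states that $e_q(w)\leqslant\binom Nq\big(N^{-1}\sum_jw_j\big)^q$ for non-negative $w$. Therefore
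$$
\widehat{\mathbb P}^{(N,q)}_t(A)\geqslant1-\prod_{j=0}^{q-1}\Big(1-\frac jN\Big)\geqslant1-e^{-q(q-1)/(2N)}. \qquad\square
$$
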